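# A quasi-polynomial 3-approximation and matching hardness for bottleneck generalized matching with overlapping treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized matching, a population is split into homogeneous groups, each holding enough units from every treatment class. When the classes are disjoint, and more generally when each group must span one matroid, Mestre and Stier Moses approximate the largest group diameter within the best possible factor of 2. We ask what happens when the classes overlap, as in a factorial experiment, so that a group must span several matroids at once.

Formally, we are given a metric space $(V,d)$ on $n$ points and an integer polymatroid $f$ on $V$ of rank $r=f(V)$. We seek a partition of $V$ of least maximum diameter in which every part $M$ has $f(M)=r$.

We give a randomized 3-approximation that meets all constraints exactly and runs in time $n^{O(\log^8(nr))}$. This is quasi-polynomial for polynomially many classes or matroids. We also prove that every factor below 3 is NP-hard to achieve, already for a sufficiently large constant number of classes, each required once per part.

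## 1 Introduction

An analyst comparing treatments often splits the units of a study into groups of similar units and makes the comparisons within groups. A group is useful only if every treatment is adequately represented in it. Higgins *et al.* [14] studied how to minimize the largest group diameter subject to a lower bound on group size. They gave a 4-approximation and proved that factors below 2 are NP-hard. Sävje *et al.* [18] kept the factor 4 while adding a lower bound for each class of a treatment partition.

Mestre and Stier Moses [16] closed this gap with a 2-approximation. They choose well-separated centers, as in the $k$-center algorithm of Hochbaum and Shmoys [15], and supply all centers with nearby units by one flow computation. With matroid intersection in place of flows, they also handle parts that must span an arbitrary matroid.

Many studies have more than one treatment partition. In a factorial experiment each unit receives one level of every factor, and one may want every level of every factor in every group. Each factor defines a matroid, but their joint requirement in general does not, so the method of [16] no longer applies. The greedy argument of [14, 18] still gives a factor of 4, and the hardness factor of 2 is inherited. We know of no better bounds, even in quasi-polynomial time.

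Our contribution is to move both bounds to 3. Theorem 1 gives a randomized 3-approximation for spanning any integer polymatroid, in quasi-polynomial time when the rank is polynomial. Theorem 2 shows that a smaller factor is NP-hard to achieve for a large constant number of rank-one matroids. Thus 3 is the optimal factor in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms. In polynomial time we reach the factor 3 only for constant rank, where a greedy algorithm suffices.

### 1.1 Related work

Lower bounds on cluster sizes were studied by Aggarwal *et al.* [2] and, for a range of objectives, by Abu-Khzam *et al.* [1]. Rösner and Schmidt [17] give a 4-approximation for $k$-center with lower bounds on disjoint color classes. Bera *et al.* [7] allow overlapping groups, but their constraints are proportional and may be violated additively.

Our algorithm draws on several known ideas. These are local consistency [13], exponential prices for congestion [5], random sampling of spanning sets in polymatroids [8], the weight updates of online set cover [3], and merging structures of doubling size [6]. One step of the analysis is a sample compression argument [12]. The hardness proof starts from a consistency graph in the style of Feige *et al.* [11], amplified with an expander in the spirit of [4].

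## 2 Formal problem definition and notation

The input is a metric space $(V,d)$ with $|V|=n\ge2$ and a value oracle for a monotone submodular function $f:2^V\to\mathbb Z_{\ge0}$ with $f(\emptyset)=0$ and $r=f(V)\ge1$. A set $S$ is *spanning* if $f(S)=r$. A partition of $V$ is *feasible* if all its parts are spanning. Its *cost* is the largest diameter of a part, and opt denotes the least cost of a feasible partition.

Lower bounds $b_j\le|T_j|$ on arbitrary classes $T_1,\dots,T_k\subseteq V$ correspond to
$$f(S)=\sum_{j=1}^k\min(|S\cap T_j|,\,b_j).$$
A bound on the size of a part is the case $T_j=V$. Spanning $k$ matroids corresponds to the sum of their rank functions. In both cases $r\le kn$.

Our algorithms try every distance $g$ between two points and keep the best partition found, so it is enough to analyze $g=\mathrm{opt}$. Points $u,v$ are *adjacent* if $d(u,v)\le g$. In particular, each point is adjacent to itself. We write $N[v]$ for the points adjacent to $v$, and $N[A]=\bigcup_{v\in A}N[v]$. A *clique* is a set of pairwise adjacent points. For the analysis we fix an optimal partition and call its parts *blocks*. Blocks are spanning cliques.

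**Lemma 1.** *Let $A_1,\dots,A_\ell$ be cliques with $\bigcup_iN[A_i]=V$, and let $S_i\subseteq N[A_i]$ be pairwise disjoint spanning sets. Then we can find a feasible partition of cost at most $3g$.*

*Proof.* Add each remaining point $v$ to some $S_i$ with $v\in N[A_i]$. Every set $N[A_i]$ has diameter at most $3g$. □

Two greedy bounds serve as a baseline. The first is essentially the argument of [14, 18].

**Proposition 1.** *There is a 4-approximation in polynomial time, and a 3-approximation in time $n^{O(r)}$.*

*Proof.* Every ball $N[v]$ contains a block, so it is spanning. Take a maximal disjoint family of balls. Each remaining point is within $2g$ of the center of a chosen ball, and we add it to that ball. The cost is at most $4g$.

For the second bound, take a maximal disjoint family of spanning cliques of size at most $r$. Every block contains a spanning clique of size at most $r$, so every block meets the family. Apply Lemma 1 with the chosen cliques as both $A_i$ and $S_i$. □

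The second algorithm does not scale with $r$. Even under a single size bound, finding one spanning clique is the clique problem.

## 3 Bottleneck generalized matching with a polymatroid constraint

In this section we obtain the factor 3 without finding spanning cliques.

**Theorem 1.** *There is a randomized algorithm that runs in time $n^{O(\log^8(nr))}$ and, with probability at least $1/2$, returns a feasible partition of cost at most $3\,\mathrm{opt}$.*

We give a routine, parametrized by $g$, that either declares failure or returns a feasible partition of cost at most $3g$. For $g=\mathrm{opt}$ it fails with probability at most $1/2$.

The routine replaces spanning cliques by sets that imitate a clique for a polylogarithmic number of queries. If a family of these sets meets few blocks, then few queries are needed to cover those blocks. If it meets many blocks, then many spanning sets lie nearby, and random sharing supplies the parts. We cannot see the blocks, so the routine has to discover which case holds.

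### 3.1 Description of the parametrized routine

We use the following parameters, which are not optimized:
$$L=\lceil\log_2(4nr)\rceil,\qquad \Lambda=9L^2,\qquad \theta=\Lambda L,\qquad \eta=240L,$$
$$\sigma=128L^3\eta\theta,\qquad \tau=\theta+L\sigma,\qquad \gamma=1-\frac1{2L}.$$
Note that $\tau=O(L^8)$ and $\gamma^L\ge1/2$.

**Robust sets.** A set is *$0$-robust* if it is spanning. For $j\ge1$, a set $P$ is *$j$-robust* if it is spanning and, for every $z\in P$, the set $P\cap N[z]$ contains a $(j-1)$-robust set. By induction, a block is $j$-robust for every $j$. Section 3.3 shows how to find a $j$-robust subset of a given set whenever one exists.

**Drafts.** A *draft* is a pair $(A,P)$. Here $A$ is a list of at most $\tau$ pairwise adjacent points, called *anchors*, with repetitions allowed. The *reserve* $P$ is a $(\tau-|A|)$-robust set whose points are adjacent to every anchor.

If $|A|<\tau$, we may *anchor* any $z\in P$. This appends $z$ to $A$ and replaces $P$ by a subset of $P\cap N[z]$ whose robustness is one less. The result is again a draft.

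A *partial solution* $\mathcal P$ is a family of drafts with pairwise disjoint reserves. Let $R(\mathcal P)$ be the union of these reserves. A point is *covered* by $\mathcal P$ if it is adjacent to an anchor of a draft in $\mathcal P$. A block is *$\mathcal P$-free* if it is disjoint from $R(\mathcal P)$.

**The three outcomes.** We define procedures $\mathrm{Solve}_h(\mathcal P)$ for $h=0,\dots,L$. Unless it declares failure, which stops the whole routine, $\mathrm{Solve}_h(\mathcal P)$ returns one of the following.

1. A feasible *partition* of cost at most $3g$.
2. An *objection*. This is a probability distribution on the points not covered by $\mathcal P$ that gives the union of the $\mathcal P$-free blocks mass at most $\frac14+\frac h{2L}$.
3. An *extension*. This is a partial solution $\mathcal X$ with $R(\mathcal X)\cap R(\mathcal P)=\emptyset$ such that
   - $|\mathcal X|\ge(2\gamma)^h$,
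   - each draft of $\mathcal X$ has at most $\theta+h\sigma$ anchors, and
   - at most $\theta\gamma^{-h}|\mathcal X|$ of the $\mathcal P$-free blocks meet $R(\mathcal X)$.

The routine is the call $\mathrm{Solve}_L(\emptyset)$. Any outcome of this call other than a partition counts as failure.

**Level zero.** Let $W=V\setminus R(\mathcal P)$, and let $U$ be the set of points not covered by $\mathcal P$. Each $v\in W$ has a price $w(v)$, initially 1. We maintain a partial solution $\mathcal Q$ with reserves in $W$, initially empty.

For $z\in R(\mathcal Q)$, the set $N[z]\cap W$ is spanning by robustness. Wolsey's greedy algorithm [19] finds a spanning subset whose price is within a factor $1+\ln r\le L$ of the minimum. Call this subset $S_z$; it is always computed at the current prices.

To *serve* $z$, we anchor it in the draft that holds it, record $S_z$ for that draft, and double the prices in $S_z$. A draft that reaches $\theta$ anchors *retires*: it leaves $\mathcal Q$ and gives up its reserve, but keeps its anchors and recorded sets. There are three phases.

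1. While $U\ne\emptyset$, do the following. As long as $W\setminus R(\mathcal Q)$ contains a $\tau$-robust set $P$, add $(\emptyset,P)$ to $\mathcal Q$. Then look for $z\in R(\mathcal Q)$ with
$$w(S_z)\le4L\,w(W)\,\frac{|N[z]\cap U|}{|U|}.\tag{1}$$
If there is none, return the uniform distribution on $U$ as an objection. Otherwise serve $z$ and remove $N[z]$ from $U$.

2. While $\mathcal Q\ne\emptyset$, look for $z\in R(\mathcal Q)$ with
$$w(S_z)\le\frac{L\,w(W)}{\theta\,|\mathcal Q|}.\tag{2}$$
If there is none, return $\mathcal Q$ as an extension. Otherwise serve $z$.

3. Independently for each $v\in W$, give $v$ to at most one retired draft. A draft with $j$ recorded sets containing $v$ gets it with probability $j/\Lambda$. Declare failure if some retired draft does not receive a spanning set. Otherwise anchor one point in each draft of $\mathcal P$ that has no anchor, and return the partition from Lemma 1. For that lemma, the drafts of $\mathcal P$ use their reserves and the retired drafts use the sets they received.

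**Higher levels.** For $h\ge1$, first call $\mathrm{Solve}_{h-1}(\mathcal P)$. If it returns a partition or an objection, return that. Otherwise it returns an extension $\mathcal X$. Let $x$ be the initial size of $\mathcal X$, and put
$$B=4L^2\theta x,\qquad K=16\eta B.$$

Give each point a weight $p(z)=1/n$. A point $u$ is *heavy* if it is not covered by the current $\mathcal X$ and $p(N[u]\cap R(\mathcal X))>1$. Run $B$ rounds of the following form.

1. While some point $u$ is heavy, perform a *step*: draw $z\in N[u]\cap R(\mathcal X)$ with probability proportional to $p(z)$, and anchor it in its draft. If this is the $\sigma$-th step applied to that draft, discard the draft from $\mathcal X$, including its anchors. If this is the $K$-th step overall, declare failure. Both counts include all rounds of the present call and exclude recursive calls.
2. Call $\mathrm{Solve}_{h-1}(\mathcal P\cup\mathcal X)$. If it returns a partition, return it. If it returns an extension $\mathcal Y$, return $\mathcal X\cup\mathcal Y$.
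3. Otherwise it returns an objection $\alpha$. Multiply $p(z)$ by $1+\alpha(N[z])$ for every $z\in R(\mathcal X)$.

If all $B$ rounds finish, return the average of the $B$ objections.

### 3.2 Correctness of the parametrized routine

Throughout this subsection $g=\mathrm{opt}$. We first verify the outcomes and then bound the probability of failure.

**Lemma 2.** *Every outcome of $\mathrm{Solve}_0$ has the stated properties. If Phase 3 is reached, it fails with probability at most $1/4$.*

*Proof.* If a $\mathcal P$-free block $O$ contains a point $z\in R(\mathcal Q)$, then $O$ is a spanning subset of $N[z]\cap W$. Hence
$$w(S_z)\le L\,w(O).\tag{3}$$

Suppose Phase 1 returns an objection. Every $\mathcal P$-free block $O$ meets $R(\mathcal Q)$, since otherwise it could have been added as a reserve. As (1) fails, (3) gives $w(O)>4w(W)\,|O\cap U|/|U|$. These blocks are disjoint subsets of $W$, so together they contain at most a quarter of $U$.

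Suppose Phase 2 returns $\mathcal Q$. As (2) fails, each $\mathcal P$-free block meeting $R(\mathcal Q)$ has price above $w(W)/(\theta|\mathcal Q|)$. There are therefore at most $\theta|\mathcal Q|$ such blocks. The other properties of an extension are immediate.

Now suppose Phase 3 is reached. Serving $z$ multiplies $w(W)$ by $1+w(S_z)/w(W)$. In Phase 1, the fractions $|N[z]\cap U|/|U|$ sum to at most the harmonic number $H_n\le L$. In Phase 2, the draft that retires when $|\mathcal Q|=j$ is served at most $\theta$ times, always with $|\mathcal Q|\ge j$. So the fractions $1/(\theta|\mathcal Q|)$ also sum to at most $H_n$. By (1) and (2), the final prices satisfy
$$w(W)\le n\,e^{5L^2}\le2^\Lambda.$$
A point in $j$ recorded sets has price $2^j$, so $j\le\Lambda$. The allocation is thus well defined, and there are at most $n\Lambda/\theta\le n$ retired drafts.

Fix a retired draft. From each of its $\theta$ recorded sets, take an independent sample that keeps each point independently with probability $1/\Lambda$. Since $j/\Lambda\ge1-(1-1/\Lambda)^j$, the set received by the draft stochastically dominates the union of these samples.

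Let $S=\{v_1,\dots,v_s\}$ be a recorded set and $S'$ its sample. For any fixed set $Y$, submodularity gives
$$f(Y\cup S')-f(Y)\ \ge\sum_{v_i\in S'}\bigl(f(Y\cup\{v_1,\dots,v_i\})-f(Y\cup\{v_1,\dots,v_{i-1}\})\bigr).$$
The right side has expectation $(r-f(Y))/\Lambda$. After all $\theta$ samples, the expected shortfall from $r$ is therefore at most $r(1-1/\Lambda)^\theta\le re^{-L}$. The shortfall is a nonnegative integer, so Phase 3 fails with probability at most $nre^{-L}\le1/4$.

Finally, the received sets lie in $W$, so they avoid the reserves of $\mathcal P$. Every received point is adjacent to an anchor of its draft. Since $U=\emptyset$ and $\mathcal Q=\emptyset$, every point of $V$ is adjacent to an anchor of $\mathcal P$ or of a retired draft. Thus Lemma 1 applies. □

**Lemma 3.** *For $1\le h\le L$, every outcome of $\mathrm{Solve}_h$ has the stated properties. Moreover, $p(V)\le2B$ throughout the call.*

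*Proof.* We use induction on $h$. Outcomes passed on unchanged need no argument. Let $R_t$ denote $R(\mathcal X)$ at the recursive call of round $t$, and let $\alpha_t$ be the objection received in that round. The sets $R_t$ only shrink.

A point $u$ in the support of $\alpha_t$ is neither covered by $\mathcal X$ nor heavy. So, before the update in round $t$,
$$p(N[u]\cap R_t)\le1.\tag{4}$$
The update raises $p(V)$ by $\sum_u\alpha_t(u)\,p(N[u]\cap R_t)\le1$. Hence $p(V)\le1+B\le2B$.

Each draft gains at most $\sigma$ anchors in the steps of the call. It therefore never has more than $\theta+h\sigma\le\tau$ anchors, and all steps are legal.

Suppose $\mathcal X\cup\mathcal Y$ is returned. At most $K/\sigma=x/(2L)$ drafts have been discarded, so
$$|\mathcal X\cup\mathcal Y|\ge\gamma(x+|\mathcal Y|)\ge(2\gamma)^h.$$
A $\mathcal P$-free block that meets $R(\mathcal X\cup\mathcal Y)$ either meets the initial reserves of $\mathcal X$, or is $(\mathcal P\cup\mathcal X)$-free and meets $R(\mathcal Y)$. The number of such blocks is at most
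$$\theta\gamma^{-(h-1)}(x+|\mathcal Y|)\le\theta\gamma^{-h}|\mathcal X\cup\mathcal Y|.$$

Suppose instead that the average objection is returned. We claim that every block $O$ satisfies
$$\sum_{t:\,O\cap R_t\ne\emptyset}\alpha_t(O)\le L.\tag{5}$$
If the sum is nonzero, let $t$ index its last nonzero term, and take $z\in O\cap R_t$. In each earlier round $s$, we had $z\in R_s$, and $p(z)$ was multiplied by at least $1+\alpha_s(O)\ge2^{\alpha_s(O)}$. Some $u\in O$ is in the support of $\alpha_t$, so (4) gives $p(z)\le1$ in round $t$. Thus $\sum_{s<t}\alpha_s(O)\le\log_2n$. Adding $\alpha_t(O)\le1$ proves (5).

In round $t$, the $\mathcal P$-free blocks that avoid $R_t$ have total mass at most $\frac14+\frac{h-1}{2L}$. The other $\mathcal P$-free blocks are among the at most $2\theta x$ that meet the initial reserves of $\mathcal X$. By (5), they add at most $2\theta xL/B=1/(2L)$ to the average. The average is also supported on points not covered by $\mathcal P$, so it is a valid objection. □

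It remains to bound the number of steps. Discarding a draft can make covered points heavy again, and the discards depend on the random draws. We handle this dependence by a union bound over short descriptions of a run.

**Lemma 4.** *In a call at level $h\ge1$, conditioned on the history before its first round, the probability of reaching step $K$ is at most $e^{-K/4}$.*

*Proof.* At step $s$, let $u_s$ be the heavy point, $D_s=N[u_s]\cap R(\mathcal X)$, $\mu_s$ the sampling distribution on $D_s$, and $z_s$ the point drawn.

A *description* specifies

- a set $I\subseteq\{1,\dots,K\}$ of size at most $5K/\eta$, with a point $u'_t$ for each $t\in I$, and
- at most $K/\sigma$ of the initial drafts, each with a step at which it is discarded.

Since $\sigma\ge\eta$, there are at most $(nK+1)^{6K/\eta}$ descriptions. From $K\le138240L^6n$ and $n\le2^{L-2}$ we get $\ln(nK+1)\le10L$. So there are at most $e^{K/4}$ descriptions.

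A description determines sets $Z_1,\dots,Z_K$. A point $z$ of the initial reserves belongs to $Z_s$ if there is $t\in I$ with $t>s$ such that $z\in N[u'_t]$ and the draft initially holding $z$ is not listed as discarded before step $t$. A run *fits* the description if it performs $K$ steps and
$$z_s\notin Z_s\ \text{ for all }s,\qquad\sum_{s=1}^K\mu_s(Z_s)\ge K/2.$$

For a fixed description, the products $\prod_{s\le j}\mathbf 1[z_s\notin Z_s]\,e^{\mu_s(Z_s)}$ form a supermartingale, because $(1-a)e^a\le1$. Here a step that never occurs contributes the factor 1. By Markov's inequality, the run fits this description with probability at most $e^{-K/2}$. It now suffices to show that every run with $K$ steps fits some description.

Fix such a run. List its actual discards, and set $u'_t=u_t$ for $t\in I$, where $I$ is still to be chosen. The point $u_t$ is not adjacent to any anchor present in $\mathcal X$ at the start of step $t$. Hence $z_s\notin Z_s$ for every $s$, whatever $I$ is. Also, $D_t\subseteq Z_s$ whenever $t\in I$ and $t>s$.

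Give each pair $(s,z)$ with $z\in D_s$ the mass $\mu_s(z)$, so the total mass is $K$. Call the pair *late* if $z\in D_t$ for fewer than $2\eta$ steps $t>s$. Each point is in at most $2\eta$ late pairs. Since $u_s$ is heavy and weights never decrease, $\mu_s(z)$ is at most the final weight of $z$. By Lemma 3, the late pairs have mass at most $4\eta B=K/4$.

Put each step into $I$ independently with probability $1/\eta$. If $(s,z)$ is not late, then $z\in Z_s$ with probability at least $1-e^{-2}$. With $Y=\sum_s\mu_s(Z_s)$, we obtain
$$\mathbb E\Bigl[Y-\frac{\eta|I|}{10}\Bigr]\ge\frac34(1-e^{-2})K-\frac K{10}>\frac K2.$$
Choose $I$ with $Y-\eta|I|/10\ge K/2$. Then $Y\ge K/2$. Since $Y\le K$, we also have $|I|\le5K/\eta$. This gives a description that the run fits. □

Now consider $\mathrm{Solve}_L(\emptyset)$. It cannot return an objection, because all blocks are $\emptyset$-free and their total mass would be $1>3/4$. It cannot return an extension, because that would have at least $(2\gamma)^L\ge2n$ disjoint nonempty reserves. So it returns a partition unless failure is declared.

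Each call makes at most $B+1\le37L^5n\le e^{4L}$ recursive calls. Hence there are at most $e^{4L^2}$ calls at levels $h\ge1$. Since always $K\ge138240L^6$, Lemma 4 bounds their combined failure probability by $1/4$. Phase 3 runs at most once, because it ends the routine, and it contributes at most another $1/4$. The routine therefore succeeds with probability at least $1/2$.

### 3.3 Time complexity and implementation details

To find a $0$-robust subset of $S$, test whether $S$ is spanning. For $j\ge1$, repeatedly delete from $S$ any point $z$ such that $S\cap N[z]$ has no $(j-1)$-robust subset. No point of a $j$-robust subset is ever deleted. If the remaining set is spanning, it is $j$-robust; otherwise $S$ had no $j$-robust subset. This uses $O(n^2)$ recursive tests, so the time is $n^{O(j+1)}$.

At level zero, Phase 1 has at most $n$ iterations, because (1) forces $N[z]\cap U\ne\emptyset$. Phase 2 has at most $\theta n$ iterations. A call at a higher level has at most $B$ rounds and $K$ steps. Thus each of the $e^{O(L^2)}$ calls performs $\mathrm{poly}(n,L)$ searches for robust sets and $\mathrm{poly}(n,L)$ other operations. The total time is $n^{O(\tau)}=n^{O(L^8)}$.

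These bounds, and the validity of any returned partition, do not depend on the blocks. They hold for every $g$, so trying all $O(n^2)$ values proves Theorem 1.

## 4 Hardness of approximation

In this section we show that the factor 2 of [16] does not extend to overlapping classes.

**Theorem 2.** *There is a constant $k$ for which the following is NP-hard. Given a metric space and classes $T_1,\dots,T_k$, each of which every part must meet, distinguish $\mathrm{opt}\le1$ from $\mathrm{opt}\ge3$.*

These instances have constant rank $r=k$. So the theorem matches both Theorem 1 and the constant-rank case of Proposition 1. We use two published facts.

- There is $\varepsilon>0$ for which the following is NP-hard [10]. Given a 3-CNF formula in which each variable occurs in five clauses, distinguish the case that it is satisfiable from the case that every assignment falsifies at least an $\varepsilon$ fraction of its clauses.
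- There are constants $d_0$ and $h_0>0$ with the following property [9]. For every $m$, one can construct in polynomial time a $d_0$-regular multigraph on $m$ vertices in which at least $h_0|S|$ edges leave each set $S$ of size at most $m/2$.

### 4.1 Description of the reduction

**A triangle-free consistency graph.** Identify the $m$ clauses of the formula with the vertices of the expander. A set of at most $m/2$ clauses grows by a factor of at least $1+h_0/d_0$ when its neighbors are added. So there is a constant $t$ such that any two sets of at least $m/6$ and $\varepsilon m/2$ clauses are within distance $t$.

The *window* of a clause is the set of clauses within distance $t$ of it. By the choice of $t$, the windows of any $m/6$ or more clauses together miss fewer than $\varepsilon m/2$ clauses.

The graph $H$ has five layers, with a node $(i,c)$ for each $i\in\mathbb Z_5$ and each clause $c$. Join $(i,c)$ to $(i+1,c')$ if the windows of $c$ and $c'$ share a variable. This graph has bounded degree. It has no triangle, since it maps homomorphically to the 5-cycle.

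A *label* of $(i,c)$ is an assignment to the variables in the window of $c$ that satisfies all clauses of the window. Each node has boundedly many labels. We may assume that each has at least one, since otherwise the formula is visibly unsatisfiable. Labels of adjacent nodes *clash* if they disagree on a variable.

**The metric.** Create a point $y_v$ for every node $v$, a *marker* $y_{v,a}$ for every label $a$ of $v$, and a *token* for every clashing pair $\{(v,a),(v',a')\}$. Let $X_v$ consist of $y_v$, the markers of $v$, and the tokens involving $v$. The *core* $C_{v,a}\subseteq X_v$ consists of $y_v$, $y_{v,a}$, and the tokens involving $(v,a)$.

Let $G$ be the union of the complete graphs on the sets $X_v$. The metric $d$ is the shortest-path distance in $G$, truncated at 4.

**The classes.** Since $G$ has bounded degree, we can color the points greedily from a fixed finite palette so that distinct points within distance 3 have different colors. The *type* of a point is its color. For a marker $y_{v,a}$, the type also lists the colors in $C_{v,a}$. The set of possible types is fixed and finite.

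A set of types is *admissible* if it contains a marker type together with, for each color listed in that type, a type of that color. Supersets of admissible sets are admissible. For every inadmissible set $J$ of types, create the class $T_J$ of all points whose type is not in $J$. The number $k$ of classes is a constant. A set of points meets all classes exactly when its set of types is admissible.

### 4.2 Correctness

**Lemma 5.** *Every core is spanning. Every spanning set of diameter at most 2 contains a core.*

*Proof.* The types in a core form an admissible set by definition. Conversely, let $S$ be spanning with diameter at most 2. It contains a marker $y_{v,a}$ and, for each $z\in C_{v,a}$, a point $z'$ with the color of $z$. Then
$$d(z,z')\le d(z,y_{v,a})+d(y_{v,a},z')\le3,$$
so $z'=z$. □

**Lemma 6.** *If at least half of the nodes of $H$ can be labeled without a clash, then some assignment falsifies fewer than $\varepsilon m$ clauses.*

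*Proof.* Some two consecutive layers each have at least $m/6$ labeled nodes. Otherwise at most two layers reach $m/6$, and fewer than $2m+3m/6=5m/2$ nodes are labeled.

Consider a variable that occurs in a labeled window in each of these two layers. Every label in the first layer that assigns it agrees with every such label in the second. So all these labels give it one value, which we adopt. Set the other variables arbitrarily.

Every clause that lies in a labeled window in both layers is now satisfied. The labeled windows of each layer miss fewer than $\varepsilon m/2$ clauses, which proves the claim. □

*Proof of Theorem 2.* Suppose the formula is satisfiable. Label each node by the restriction of one satisfying assignment. There are no clashes, so the corresponding cores are disjoint. Add each remaining point to the core of a node $v$ whose set $X_v$ contains it. This is a feasible partition of cost 1.

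Conversely, suppose a feasible partition has cost less than 3, and hence at most 2. For distinct nodes, $d(y_v,y_{v'})\le2$ holds only if $v$ and $v'$ are adjacent in $H$. Since $H$ has no triangle, a part contains at most two of the points $y_v$. There are thus at least $5m/2$ parts.

By Lemma 5, we can choose a core in each part. These cores belong to distinct nodes, because all cores of $v$ contain $y_v$. Their labels do not clash, because clashing cores share a token. By Lemma 6, some assignment falsifies fewer than $\varepsilon m$ clauses. □

## 5 Conclusion

Passing from one matroid to polynomially many raises the best factor for bottleneck generalized matching from 2 to 3, when randomized quasi-polynomial time is allowed and NP has no algorithms of that kind. Two questions remain open. The first is whether the factor 3 can be reached in polynomial time for unbounded rank. The second is how many treatment partitions are needed to force it. Our reduction uses a large constant number, and for exactly two partitions the hardness factor is still 2.

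## References

1. F. N. Abu-Khzam, C. Bazgan, K. Casel, and H. Fernau. Clustering with lower-bounded sizes. *Algorithmica*, 80:2517–2550, 2018.
2. G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller, and A. Zhu. Achieving anonymity via clustering. *ACM Transactions on Algorithms*, 6(3):49, 2010.
3. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.
4. N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5(1):60–75, 1995.
5. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3):486–504, 1997.
6. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.
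7. S. K. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair algorithms for clustering. In *Proc. of NeurIPS*, 2019.
8. G. Călinescu, C. Chekuri, and J. Vondrák. Disjoint bases in a polymatroid. *Random Structures & Algorithms*, 35(4):418–430, 2009.
9. I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3):12, 2007.
10. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
11. U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.
12. S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.
13. E. C. Freuder. Synthesizing constraint expressions. *Communications of the ACM*, 21(11):958–966, 1978.
14. M. J. Higgins, F. Sävje, and J. S. Sekhon. Improving massive experiments with threshold blocking. *Proceedings of the National Academy of Sciences*, 113(27):7369–7376, 2016.
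15. D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the k-center problem. *Mathematics of Operations Research*, 10(2):180–184, 1985.
16. J. Mestre and N. E. Stier Moses. Tight approximation for the minimum bottleneck generalized matching problem. In *Proc. of COCOON*, 2020.
17. C. Rösner and M. Schmidt. Privacy preserving clustering with constraints. In *Proc. of ICALP*, 2018.
18. F. Sävje, M. J. Higgins, and J. S. Sekhon. Generalized full matching. arXiv:1703.03882, 2017.
19. L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
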